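\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FITQ}{\texttt{FIT-Q}}
\newcommand{\clip}[1]{\langle #1\rangle}
\DeclareMathOperator{\proj}{proj}

\title{A Pathwise Proof of the Optimality of\\ Tracking Fisher Information in Adaptive Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of an ability parameter from binary answers to adaptively chosen questions.
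Kim, Ahn and Min showed that their algorithm \FITQ, which tracks the question of largest Fisher information, is asymptotically optimal both for a fixed budget and for a fixed confidence level.
We give a simpler proof.
One inequality for the stopping statistic, valid on every sample path, replaces their two-phase large deviations argument and their uniform integrability argument.
Each performance guarantee then follows in a few lines from the same application of Ville's inequality.
The resulting bounds are stronger: for small error margins they hold at every budget and every confidence level.
Two of the original statements omit a hypothesis that their proofs use. We supply these hypotheses and show that the statements fail without them.
\end{abstract}

\section{Introduction}\label{sec:intro}

An adaptive test uses a candidate's earlier answers to choose the next question.
The usual rule is to estimate the candidate's ability and ask the question that would be most informative if the estimate were exact.
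This creates a feedback loop: accurate estimates need informative questions, and informative questions need accurate estimates.

\citet{kim2025} analyze such a rule, called \FITQ.
Let $I_*$ be the largest Fisher information of one answer and let $\epsilon$ be the error margin.
Their main result says that, to leading order in $\epsilon$, the failure probability of \FITQ{} decays with exponent $I_*\epsilon^2/2$, that its stopping rule reaches confidence $1-\delta$ after $2\log(1/\delta)/(I_*\epsilon^2)$ questions on average, and that no consistent algorithm does better.
They treat the feedback loop twice, once in each setting, each time by discarding an initial phase and working on an event where all later questions are nearly optimal.

In this paper we treat the loop once, by a deterministic calculation.
Let $Z_t$ be the stopping statistic, $\hat\theta_t$ the estimate and $\theta_*$ the true ability.
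We use one random variable $W\ge0$, with $\PP(W\ge w)\le 2e^{-w}$, such that for all $t$ and on every sample path
\begin{align}
Z_t&\le W \qquad\text{whenever }|\hat\theta_t-\theta_*|>\epsilon, \label{eq:upper}\\
Z_t&\ge r t-C\epsilon W, \label{eq:lower}
\end{align}
where $r=I_*\epsilon^2/2+o(\epsilon^2)$ and $C$ is a constant.
Inequality \eqref{eq:upper} is the argument by which \citet{kim2025} validate their stopping rule.
Our contributions are as follows.
\begin{enumerate}
\item \emph{A pathwise growth bound}: We prove \eqref{eq:lower}. The proof consists of a Taylor expansion and the comparison of a sum with an integral.
\item \emph{One argument for both settings}: A wrong estimate at time $T$ forces $W\ge rT/(1+C\epsilon)$, which gives the fixed-budget guarantee. The test stops by time $1+(\log(2/\delta)+C\epsilon W)/r$, and taking the expectation gives the fixed-confidence guarantee.
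\item \emph{Finite-sample bounds}: No limit in $T$ or $\delta$ is taken, and for the default algorithm the remainder $o(\epsilon^2)$ improves to $O(\epsilon^3)$. Bounds for finite parameters were listed as an open direction by \citet{kim2025}.
\end{enumerate}

\subsection{Literature review}

\paragraph{Computerized adaptive testing.}
\citet{chang2009} prove consistency and asymptotic normality for maximum-information designs in logistic models, and \citet{lee2026} study mean squared error in multidimensional tests.
The closest work is \citet{kim2025}, which contains the only earlier proof we know of the results below.
The model, the algorithm, the conditions on the stopping rule and the asymptotic statements are theirs.
Our Lemma~\ref{lem:mme} is a quantitative form of a step in their consistency proof.

\paragraph{Best-arm identification.}
\citet{gabillon2012} analyze the fixed-budget and fixed-confidence settings together.
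\citet{degenne2019} bound stopping times by summing estimation errors deterministically on a concentration event, and \eqref{eq:lower} is in that spirit.
\citet{balagopalan2026} convert fixed-confidence algorithms into fixed-budget ones at the cost of logarithmic factors.
In our setting the query rule is unchanged and the leading constant is preserved.

\paragraph{Martingale bounds and performance limits.}
The supermartingales behind $W$ are of Bennett--Freedman type \citep{freedman1975,howard2020}.
For the performance limits we use, as \citet{kim2025} do, the standard change of measure \citep{bahadur1960,kaufmann2016}, and we claim no new idea there.
A stability condition similar to (Fc) below appears in \citet{deep2025}.

\subsection{Paper organization}

Sections~\ref{sec:setup} and~\ref{sec:alg} recall the problem and the algorithm.
Section~\ref{sec:analysis} states the results, numbered as in \citet{kim2025}, and Section~\ref{sec:concl} concludes.
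Appendix~\ref{app:prelim} proves \eqref{eq:upper} and \eqref{eq:lower}, and Appendices~\ref{app:FB} and~\ref{app:FC} deduce the theorems.
Appendix~\ref{app:compare} compares the two proofs and gives the two counterexamples.
No result of \citet{kim2025} is used without proof.

\subsection{Notation}

We write $\clip{y}\coloneqq\min\{|y|,1\}$, so that $\clip{y+y'}\le\clip{y}+\clip{y'}$.
The Bernoulli Kullback--Leibler divergence is $d(p\mid p')$, and $\proj_\cX$ maps a point to the nearest point of $\cX$.
Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$.
Constants may depend on the model, on $\theta_*$ and on the tuning functions of the stopping rule. They never depend on $t$, $T$, $\epsilon$, $\delta$ or the sample path.

\section{Problem Setup}\label{sec:setup}

\paragraph{Random response model.}
At time $t=1,2,\dots$ a question of difficulty $X_t\in\cX=[x_L,x_R]$ is asked and an answer $Y_t\in\{0,1\}$ is observed.
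Let $\cF_t$ be generated by the first $t$ rounds and any internal randomness of the algorithm.
The question $X_t$ is $\cF_{t-1}$-measurable, and under ability $\theta\in\RR$,
\[
\PP_\theta(Y_t=1\mid\cF_{t-1})=f(\theta-X_t).
\]
The true ability is $\theta_*$, and $\PP,\EE$ stand for $\PP_{\theta_*},\EE_{\theta_*}$.
Put $v\coloneqq f(1-f)$ and $h\coloneqq (f')^2/v$. Question $x$ has Fisher information $h(\theta_*-x)$.

\begin{assumption}\label{ass:f}
The known function $f:\RR\to[0,1]$ is of class $C^3$, $f'>0$ everywhere, and $h(z)\to0$ as $|z|\to\infty$.
\end{assumption}

This assumption is in force throughout. It implies that $0<f<1$ and that $h$ has a maximizer $z_*$. Define
\[
I_*\coloneqq h(z_*),\qquad x_*\coloneqq\theta_*-z_*,\qquad a\coloneqq f'(z_*)/v(z_*).
\]

\paragraph{Fixed-budget (FB) setting.}
Given $\epsilon>0$ and $T$, an algorithm asks $T$ questions and reports an $\cF_T$-measurable value $\tilde\theta$.
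It is judged by the failure probability $\PP(|\tilde\theta-\theta_*|>\epsilon)$.

\paragraph{Fixed-confidence (FC) setting.}
Given $\epsilon>0$ and $\delta\in(0,1)$, an algorithm chooses a stopping time $\tau$ and reports an $\cF_\tau$-measurable value $\tilde\theta$.
It may fail with probability at most $\delta$ and is judged by $\EE[\tau]$.

\section{The \FITQ{} Algorithm}\label{sec:alg}

\paragraph{Estimator and query rule.}
The first question $X_1\in\cX$ is arbitrary. For $t\ge1$, the method of moments estimator (MME) and the next question are
\begin{equation}\label{eq:mme}
\hat\theta_t\coloneqq\inf\Big\{\theta\in\RR:\sum_{s=1}^t f(\theta-X_s)\ge\sum_{s=1}^tY_s\Big\},
\qquad X_{t+1}\coloneqq\proj_\cX(\hat\theta_t-z_*).
\end{equation}
The MME may equal $\pm\infty$, and $f(\pm\infty)$ denotes the corresponding limit.
The recursion does not involve $T$, $\epsilon$ or $\delta$, so we let it run forever.
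The algorithm reports $\hat\theta_T$ in the FB setting and $\hat\theta_\tau$ in the FC setting.

\paragraph{Stopping rule.}
Given a penalty $\phi:\RR_+\times[0,1]\to\RR_+$ and a scale $\lambda=\lambda(\epsilon)>0$, let
\begin{gather*}
F_\pm(z)\coloneqq\lambda\,|f(z)-f(z\pm\epsilon)|-\phi\big(\lambda,f(z\pm\epsilon)\big),\\
Z_t\coloneqq\min_{\pm}\sum_{s=1}^tF_\pm(\hat\theta_t-X_s),
\qquad \tau\coloneqq\inf\{t\ge1:Z_t\ge\log(2/\delta)\}.
\end{gather*}
The \emph{default} penalty is $\phi(\lambda,p)=b(\lambda)p(1-p)$, where $b(\lambda)\coloneqq e^\lambda-\lambda-1$.
The default scale maximizes $\min_\pm F_\pm(z_*)$ over $\lambda\in(0,\bar\lambda]$, where $\bar\lambda$ is the positive root of $b(\lambda)=\lambda$.

For general tuning, \citet{kim2025} use the following conditions. The first three are required for each $\epsilon>0$.
\begin{itemize}[leftmargin=3.2em]
\item[(Ca)] For each $p_0\in[0,1]$, the map $p\mapsto\lambda|p-p_0|-\phi(\lambda,p)$ is continuous, quasi-convex and smallest at $p_0$.
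\item[(Cb)] $\EE[e^{\pm\lambda(Y-p)}]\le e^{\phi(\lambda,p)}$ for $Y\sim\mathrm{Bernoulli}(p)$ and all $p\in[0,1]$.
\item[(Cc)] $\min_\pm F_\pm(z_*)>0$.
\item[(Oa)] $\phi(\lambda,p)=\lambda^2p(1-p)/2+o(\lambda^2)$ as $\lambda\to0$, uniformly in $p$.
\item[(Ob)] $\lambda(\epsilon)=a\epsilon+o(\epsilon)$.
\end{itemize}

\section{Theoretical Analysis}\label{sec:analysis}

The analysis of \FITQ{} in both settings is expressed through the noise martingale and its penalized supremum:
\begin{equation}\label{eq:W}
p_s\coloneqq f(\theta_*-X_s),\qquad S_t\coloneqq\sum_{s=1}^t(Y_s-p_s),\qquad
W\coloneqq\sup_{t\ge0}\Big\{\lambda|S_t|-\sum_{s=1}^t\phi(\lambda,p_s)\Big\}\ge0.
\end{equation}

\subsection{Optimality of \FITQ{} in the Fixed-Budget Setting}\label{sec:FB}

\begin{definition}[FB-consistency]\label{def:FB}
An algorithm is FB-consistent if, for every $\epsilon>0$ and $\theta\in\RR$, its report converges to $\theta$ in $\PP_\theta$-probability as $T\to\infty$.
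\end{definition}

\citet{kim2025} ask only that the failure probability at margin $\epsilon$ tend to zero.
For algorithms that do not use $\epsilon$, this is the same condition.
For the others it is too weak, and Theorem~\ref{thm:FBlimit} would be false (Appendix~\ref{app:compare}).
Their proof relies on the convergence in Definition~\ref{def:FB}.

\begin{theorem}[Performance limit, FB setting]\label{thm:FBlimit}
Every FB-consistent algorithm satisfies
\[
\limsup_{T\to\infty}-\frac1T\log\PP\big(|\tilde\theta-\theta_*|>\epsilon\big)\le\frac{I_*}{2}\epsilon^2+O(\epsilon^3).
\]
\end{theorem}

\begin{theorem}[Performance of \FITQ, FB setting]\label{thm:FB}
\FITQ{} is FB-consistent. If $x_*\in\cX$, there are $C_1,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $T\ge1$,
\[
\PP\big(|\hat\theta_T-\theta_*|>\epsilon\big)\le2\exp\Big(-\Big(\frac{I_*}{2}\epsilon^2-C_1\epsilon^3\Big)T\Big).
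\]
In particular, $\liminf_{T\to\infty}-T^{-1}\log\PP(|\hat\theta_T-\theta_*|>\epsilon)\ge I_*\epsilon^2/2-C_1\epsilon^3$.
\end{theorem}

\begin{proof}[Proof sketch]
The FB algorithm never computes $Z_t$, but we may still use it in the analysis.
Let $B=\max_{s\le t}|S_s|$.
The moment equation puts the $s$th question within a constant times $\min\{1,B/s\}$ of $x_*$, so the squared distances sum to at most a constant times $B$, whatever the answers are.
Each term of $Z_t$ is about $I_*\epsilon^2/2$, less a multiple of $\epsilon^2$ times such a squared distance.
By \eqref{eq:W}, $B$ is at most a constant times $W/\epsilon+\epsilon t$.
This gives \eqref{eq:lower}. Together with \eqref{eq:upper}, it shows that failure requires a large value of $W$.
\end{proof}

\subsection{Optimality of \FITQ{} in the Fixed-Confidence Setting}\label{sec:FC}

\begin{definition}[FC-consistency]\label{def:FC}
An algorithm is FC-consistent at $\theta_*$ if the following hold for every $\epsilon>0$.
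\begin{itemize}[leftmargin=3.2em]
\item[\textup{(Fa)}] $\PP_{\theta_*}(\tau<\infty)=1$ for every $\delta$.
\item[\textup{(Fb)}] $\PP_\theta(\tau<\infty,\ |\tilde\theta-\theta|>\epsilon)\le\delta$ for every $\delta$ and every $\theta\in\RR$.
\item[\textup{(Fc)}] $\tilde\theta\to\theta_*$ in $\PP_{\theta_*}$-probability as $\delta\to0$.
\end{itemize}
\end{definition}

\citet{kim2025} require these properties at every $\theta_*$, so the next theorem covers their class of algorithms.

\begin{theorem}[Performance limit, FC setting]\label{thm:FClimit}
Every algorithm that is FC-consistent at $\theta_*$ satisfies
\[
\liminf_{\delta\to0}\frac{\EE[\tau]}{\log(1/\delta)}\ge\Big(\frac{I_*}{2}\epsilon^2+O(\epsilon^3)\Big)^{-1}.
\]
\end{theorem}

\begin{theorem}[FC-consistency of \FITQ]\label{thm:FCcons}
Assume \textup{(Ca)--(Cc)}. Then \FITQ{} satisfies \textup{(Fb)}, and it is FC-consistent at every $\theta_*$ with $x_*\in\cX$.
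\end{theorem}

The original statement omits the hypothesis $x_*\in\cX$, although its proof uses $X_t\to x_*$.
Without this hypothesis the test may never stop (Appendix~\ref{app:compare}).

\begin{theorem}[Performance of \FITQ, FC setting]\label{thm:FC}
Assume \textup{(Cb)}, \textup{(Oa)}, \textup{(Ob)} and $x_*\in\cX$.
There are $C,\epsilon_0>0$ and $r=r(\epsilon)=I_*\epsilon^2/2+o(\epsilon^2)$ such that, for all $\epsilon\le\epsilon_0$ and all $\delta\in(0,1)$,
\[
\EE[\tau]\le1+\frac{\log(2/\delta)+2C\epsilon}{r}.
\]
In particular, $\limsup_{\delta\to0}\EE[\tau]/\log(1/\delta)\le(I_*\epsilon^2/2+o(\epsilon^2))^{-1}$.
For the default tuning, $r=I_*\epsilon^2/2+O(\epsilon^3)$.
\end{theorem}

\begin{proof}[Proof sketch]
Inequality \eqref{eq:lower} bounds $\tau$ by an affine function of $W$, and $\EE[W]\le2$.
\end{proof}

\begin{proposition}\label{prop:default}
The default tuning satisfies \textup{(Ca)--(Cc)}, \textup{(Oa)} and \textup{(Ob)}. The remainders in \textup{(Oa)} and \textup{(Ob)} are $O(\lambda^3)$ and $O(\epsilon^2)$, respectively.
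\end{proposition}

\section{Conclusion}\label{sec:concl}

Both optimality properties of \FITQ{} come from one deterministic fact: the total loss caused by imperfect questions is at most a constant times the running maximum of the noise martingale.
The inequality that validates the stopping rule already controls this maximum, so no separate concentration bound for the questions is needed.
The proof uses the monotonicity of a scalar moment equation.
We do not know whether a similar argument covers multivariate abilities or the maximum likelihood estimator for general $f$.

\appendix
\section*{Appendix}

\section{Preliminary Analysis}\label{app:prelim}

We use three textbook facts about martingales \citep{ville1939,williams1991}.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale with $M_0=1$ satisfies $\PP(\sup_tM_t\ge c)\le1/c$ for all $c>0$.
\item \emph{Strong law.} A martingale with uniformly bounded increments satisfies $M_t/t\to0$ almost surely.
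\item \emph{Optional stopping.} A supermartingale with $M_0=0$ and uniformly bounded increments satisfies $\EE[M_\sigma]\le0$ for every integrable stopping time $\sigma$.
\end{itemize}

\begin{lemma}\label{lem:W}
Under \textup{(Cb)}, $\PP(W\ge w)\le2e^{-w}$ for all $w\ge0$. Hence $\EE[W]\le2$.
\end{lemma}

\begin{proof}
By (Cb), the two processes $\exp(\pm\lambda S_t-\sum_{s\le t}\phi(\lambda,p_s))$ are supermartingales starting at $1$.
The larger of their suprema is $e^W$. Apply Ville's inequality to each.
\end{proof}

Let $m\coloneqq\min\{f'(\theta-x):|\theta-\theta_*|\le1,\ x\in\cX\}$, which is positive by compactness.

\begin{lemma}\label{lem:mme}
For every $t\ge1$,
\[
m\,t\,\clip{\hat\theta_t-\theta_*}\le\sum_{s=1}^t\big|f(\hat\theta_t-X_s)-p_s\big|\le|S_t|.
\]
In particular, $\hat\theta_t\to\theta_*$ almost surely.
\end{lemma}

\begin{proof}
The first inequality holds term by term, by monotonicity and the mean value theorem.
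For the second, note that the differences $f(\hat\theta_t-X_s)-p_s$ all have the same sign.
If $\hat\theta_t$ is finite, their sum equals $S_t$ by \eqref{eq:mme}.
If $\hat\theta_t=+\infty$, then $\sum_sf(\hat\theta_t-X_s)\le\sum_sY_s$, so their sum lies in $[0,S_t]$.
If $\hat\theta_t=-\infty$, it lies in $[S_t,0]$ in the same way.
The last claim follows from the strong law for $S_t$.
\end{proof}

\begin{proposition}[Pathwise bounds]\label{prop:path}
The following hold on every sample path of \FITQ.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Assume \textup{(Ca)}. If $|\hat\theta_t-\theta_*|>\epsilon$, then $Z_t\le W$.
\item Assume \textup{(Oa)}, \textup{(Ob)} and $x_*\in\cX$. Then $Z_t\ge rt-C\epsilon W$ for all $t\ge1$ and $\epsilon\le\epsilon_0$.
Here $C,\epsilon_0>0$ are constants, and $r=I_*\epsilon^2/2+o(\epsilon^2)$ is positive and deterministic.
For the default tuning, $r=I_*\epsilon^2/2+O(\epsilon^3)$.
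\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (i)]
One of the points $\hat\theta_t\pm\epsilon$, call it $\theta$, lies between $\hat\theta_t$ and $\theta_*$.
Then $f(\theta-X_s)$ lies between $f(\hat\theta_t-X_s)$ and $p_s$.
By (Ca) with $p_0=f(\hat\theta_t-X_s)$, replacing $f(\theta-X_s)$ by $p_s$ does not decrease the $s$th term of the corresponding sum in $Z_t$.
Lemma~\ref{lem:mme} now gives
\[
Z_t\le\sum_{s=1}^t\Big[\lambda\big|f(\hat\theta_t-X_s)-p_s\big|-\phi(\lambda,p_s)\Big]\le\lambda|S_t|-\sum_{s=1}^t\phi(\lambda,p_s)\le W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
By (Oa) and (Ob), we may take $\epsilon$ so small that $\lambda\ge a\epsilon/2$ and $\phi(\lambda,\cdot)\le a^2\epsilon^2$.

\medskip\noindent\textbf{Step 1. Bounding one term.}
Define
\[
q\coloneqq af'-\frac{a^2}{2}v=\frac h2-\frac{(f'-av)^2}{2v},
\qquad
\rho\coloneqq\max_\pm\sup_{|z-z_*|\le1}\big|\epsilon^{-2}F_\pm(z)-q(z)\big|.
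\]
Uniformly on $|z-z_*|\le1$, we have $|f(z\pm\epsilon)-f(z)|=\epsilon f'(z)+O(\epsilon^2)$ and $v(z\pm\epsilon)=v(z)+O(\epsilon)$.
Hence (Oa) and (Ob) give $\rho=o(1)$, and the remainders in Proposition~\ref{prop:default} give $\rho=O(\epsilon)$ for the default tuning.

The second expression for $q$ shows that $q\le I_*/2=q(z_*)$, so $q'(z_*)=0$.
Since $q$ is $C^2$, there is a constant $K\ge I_*/2+a^2$ with $q(z)\ge I_*/2-K(z-z_*)^2$ for $|z-z_*|\le1$.
For all other $z$ we use $F_\pm(z)\ge-a^2\epsilon^2$. In both cases,
\begin{equation}\label{eq:one}
F_\pm(z)\ge\epsilon^2\Big(\frac{I_*}{2}-\rho-K\clip{z-z_*}^2\Big),\qquad z\in[-\infty,\infty].
\end{equation}

\medskip\noindent\textbf{Step 2. Summing the losses.}
Let $B\coloneqq\max_{s\le t}|S_s|$.
Since $x_*\in\cX$, the query rule gives $|X_{s+1}-x_*|\le|\hat\theta_s-\theta_*|$.
For $1\le s<t$, Lemma~\ref{lem:mme} therefore yields
\[
\clip{\hat\theta_t-X_{s+1}-z_*}\le\clip{\hat\theta_t-\theta_*}+\clip{\hat\theta_s-\theta_*}\le\frac{2B}{ms}.
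\]
Bounding the term of the first question by $1$, we get
\begin{equation}\label{eq:sum}
\sum_{s=1}^t\clip{\hat\theta_t-X_s-z_*}^2\le1+\int_0^\infty\min\Big\{1,\Big(\frac{2B}{my}\Big)^2\Big\}\,dy=1+\frac{4B}{m}\le\frac{5B}{m}.
\end{equation}
The last step uses $m\le|S_1|\le B$. This is Lemma~\ref{lem:mme} at time $1$, where $\hat\theta_1=\pm\infty$ because $0<f<1$.

\medskip\noindent\textbf{Step 3. Replacing $B$ by $W$.}
The definition of $W$ gives $\lambda B\le W+a^2\epsilon^2t$, so $\epsilon B\le(2/a)(W+a^2\epsilon^2t)$.
With $C\coloneqq10K/(am)$, inequalities \eqref{eq:one} and \eqref{eq:sum} give
\[
Z_t\ge\epsilon^2\Big(\frac{I_*}{2}-\rho\Big)t-\frac{5K}{m}\epsilon^2B
\ge\underbrace{\epsilon^2\Big(\frac{I_*}{2}-\rho-Ca^2\epsilon\Big)}_{\eqqcolon\,r}\,t-C\epsilon W.
\]
This $r$ has the stated expansion and is positive for small $\epsilon$.
\end{proof}

The last lemma is needed only for the two performance limits.

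\begin{lemma}[Change of measure]\label{lem:com}
Let $\epsilon\le1$, $\theta_1\coloneqq\theta_*+\epsilon+\epsilon^2$ and $\{\theta,\theta'\}=\{\theta_*,\theta_1\}$.
There is $D=I_*\epsilon^2/2+O(\epsilon^3)$ such that, for every algorithm, every stopping time $\sigma$ and every $A\in\cF_\sigma$ with $A\subseteq\{\sigma<\infty\}$,
\[
D\,\EE_\theta[\sigma]\ge\PP_\theta(A)\log\frac1{\PP_{\theta'}(A)}-\log2.
\]
\end{lemma}

\begin{proof}
Taylor's theorem in $p$ gives $d(p\mid p')=(p-p')^2/(2\xi(1-\xi))$ for some $\xi$ between $p$ and $p'$.
So for each $x\in\cX$ there are $\zeta,\zeta'$ between $\theta-x$ and $\theta'-x$ with
\[
d\big(f(\theta-x)\mid f(\theta'-x)\big)=\frac{h(\zeta)}{2}\Big(\frac{f'(\zeta')}{f'(\zeta)}\Big)^2(\epsilon+\epsilon^2)^2.
\]
Since $h\le I_*$ and $\log f'$ is Lipschitz on compact sets, this is at most some $D=I_*\epsilon^2/2+O(\epsilon^3)$ that does not depend on $x$.

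We may assume $\EE_\theta[\sigma]<\infty$.
The log-likelihood ratio $\Lambda_t$ of $\PP_\theta$ to $\PP_{\theta'}$ on $\cF_t$ has bounded increments, whose conditional means under $\PP_\theta$ are at most $D$.
Optional stopping gives $\EE_\theta[\Lambda_\sigma]\le D\,\EE_\theta[\sigma]$.
For $E=A$ and for $E=\{\sigma<\infty\}\setminus A$, we have $\PP_{\theta'}(E)=\EE_\theta[e^{-\Lambda_\sigma}\mathbf 1_E]$, so Jensen's inequality gives
\[
\EE_\theta[\Lambda_\sigma\mathbf 1_E]\ge\PP_\theta(E)\log\PP_\theta(E)+\PP_\theta(E)\log\frac1{\PP_{\theta'}(E)},
\]
with the right side read as $0$ if $E$ is null.
Add the two inequalities. The first terms sum to at least $-\log2$, and both second terms are nonnegative.
\end{proof}

\section{Proofs for Section~\ref{sec:FB} (Fixed-Budget Setting)}\label{app:FB}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:FBlimit}}]
Apply Lemma~\ref{lem:com} with $(\theta,\theta')=(\theta_1,\theta_*)$, $\sigma=T$ and $A=\{|\tilde\theta-\theta_*|>\epsilon\}$.
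This event contains $\{|\tilde\theta-\theta_1|<\epsilon^2\}$, so $\PP_{\theta_1}(A)\to1$.
Divide by $T$ and let $T\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:FB}}]
Consistency is part of Lemma~\ref{lem:mme}.
Define $Z_t$ and $W$ with the default tuning.
If $|\hat\theta_T-\theta_*|>\epsilon$, Proposition~\ref{prop:path} gives $rT-C\epsilon W\le Z_T\le W$. By Lemma~\ref{lem:W},
\[
\PP\big(|\hat\theta_T-\theta_*|>\epsilon\big)\le\PP\Big(W\ge\frac{rT}{1+C\epsilon}\Big)\le2\exp\Big(-\frac{rT}{1+C\epsilon}\Big),
\]
and $r/(1+C\epsilon)=I_*\epsilon^2/2+O(\epsilon^3)$.
\end{proof}

\section{Proofs for Section~\ref{sec:FC} (Fixed-Confidence Setting)}\label{app:FC}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:FClimit}}]
Apply Lemma~\ref{lem:com} with $(\theta,\theta')=(\theta_*,\theta_1)$, $\sigma=\tau$ and $A=\{\tau<\infty,\ |\tilde\theta-\theta_1|>\epsilon\}$.
Then $\PP_{\theta_1}(A)\le\delta$ by (Fb), and $\PP_{\theta_*}(A)\to1$ by (Fa) and (Fc).
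Divide by $\log(1/\delta)$ and let $\delta\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:FCcons}}]
Let $\theta_*\in\RR$ be arbitrary.
If the test stops and fails, then $W\ge Z_\tau\ge\log(2/\delta)$ by Proposition~\ref{prop:path}(i).
By Lemma~\ref{lem:W} this has probability at most $\delta$, which proves (Fb).

By Lemma~\ref{lem:mme}, almost surely $\hat\theta_t\to\theta_*$, and so $X_s\to\proj_\cX(x_*)$.
The functions $F_\pm$ are bounded and continuous by (Ca). Averaging over $s\le t$ gives
\begin{equation}\label{eq:drift}
Z_t/t\longrightarrow\min_\pm F_\pm\big(\theta_*-\proj_\cX(x_*)\big)\qquad\text{almost surely}.
\end{equation}
If $x_*\in\cX$, the limit is positive by (Cc), which proves (Fa).
Finally, $Z_t\le\lambda t$, so $\tau\ge\log(2/\delta)/\lambda\to\infty$ as $\delta\to0$.
Thus $\hat\theta_\tau\to\theta_*$ almost surely, which proves (Fc).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:FC}}]
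By Proposition~\ref{prop:path}(ii), $Z_t\ge\log(2/\delta)$ as soon as $rt\ge\log(2/\delta)+C\epsilon W$. Therefore
\[
\tau\le1+\frac{\log(2/\delta)+C\epsilon W}{r}.
\]
Take expectations and use $\EE[W]\le2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:default}}]
Since $b$ is convex, $|\partial_p\phi|\le b(\lambda)\le\lambda$ for $\lambda\le\bar\lambda$.
So the map in (Ca) is nonincreasing to the left of $p_0$ and nondecreasing to the right, which gives (Ca).
For $|y|\le1$, the exponential series gives $e^{\lambda y}\le1+\lambda y+b(\lambda)y^2$.
Put $y=\pm(Y-p)$, take expectations and use $1+u\le e^u$ to obtain (Cb).
The expansion $b(\lambda)=\lambda^2/2+O(\lambda^3)$ gives (Oa).

As a function of $\lambda$, each $F_\pm(z_*)$ vanishes at $0$, strictly increases up to
\[
\lambda_\pm=\log\Big(1+\frac{|f(z_*\pm\epsilon)-f(z_*)|}{v(z_*\pm\epsilon)}\Big)=a\epsilon+O(\epsilon^2),
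\]
and strictly decreases afterwards.
Their minimum is thus positive for small $\lambda>0$, which gives (Cc).
Once $\epsilon$ is so small that $\lambda_\pm\le\bar\lambda$, the maximizer of this minimum lies between $\lambda_-$ and $\lambda_+$, which gives (Ob).
\end{proof}

\section{Comparison with Kim, Ahn and Min}\label{app:compare}

\paragraph{Difference in the proofs.}
The original proof of Theorem~\ref{thm:FB} begins with a time-uniform bound for the MME at radius $\sqrt\epsilon$, obtained from a second pair of supermartingales with a different tuning.
It then chooses an initial phase of length $t_0(\epsilon,T)$ to balance two exponents, splits the failure event into three parts, and takes an iterated limit.
The original proof of Theorem~\ref{thm:FC} is a separate argument.
It combines an almost sure bound on $\tau/\log(1/\delta)$ with uniform integrability, which it obtains from a bound on $\EE[\tau^2]$ through good events on the windows $[\sqrt t,t]$.

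Proposition~\ref{prop:path}(ii) replaces all of these steps.
The other ingredients of our Theorems~\ref{thm:FB} and~\ref{thm:FC} are Lemmas~\ref{lem:W} and~\ref{lem:mme} and Propositions~\ref{prop:default} and~\ref{prop:path}(i).
The original analysis also needs a counterpart of each, for consistency and for the validity of the stopping rule.
Our proofs of Theorems~\ref{thm:FBlimit}, \ref{thm:FClimit} and~\ref{thm:FCcons} and of Proposition~\ref{prop:default} are condensed forms of the original arguments.

\paragraph{Theorem~\ref{thm:FBlimit} fails under the weaker notion of consistency.}
The example is a variant of Hodges' superefficient estimator.
Suppose $-z_*\in\cX$, run \FITQ, and report
\[
\tilde\theta=\operatorname{sign}(\hat\theta_T)\max\{|\hat\theta_T|-\epsilon/2,\,0\}.
\]
This moves the MME by at most $\epsilon/2$, so the failure probability at margin $\epsilon$ tends to zero under every ability.
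At $\theta_*=0$, failure requires $|\hat\theta_T|>3\epsilon/2$.
By Theorem~\ref{thm:FB}, the exponent there is at least $9I_*\epsilon^2/8-O(\epsilon^3)$, which exceeds the limit in Theorem~\ref{thm:FBlimit}.

\paragraph{Termination in Theorem~\ref{thm:FCcons} can fail if $x_*\notin\cX$.}
Take the default tuning, any $\epsilon>0$, and the response function $f(z)=\frac12+\frac12z(1+z^4)^{-1/4}$ from the experiments of \citet{kim2025}.
As $z\to\infty$, we have $f'(z)\sim z^{-5}/2$ and $v(z)\sim z^{-4}/8$.
Hence $F_\pm(z)\sim-b(\lambda)z^{-4}/8$, which is negative.
For large $\theta_*$ the limit in \eqref{eq:drift} is therefore negative, so $\sup_tZ_t<\infty$ almost surely.
Since $Z_t$ does not depend on $\delta$, it follows that $\PP(\tau=\infty)\to1$ as $\delta\to0$.

\end{document}
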